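# The Complexity of Approximate Biclustering as a Function of Size and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A biclustering algorithm looks for a nearly homogeneous $l\times k$ submatrix of an $m\times n$ matrix. Wang, Lin, and Liu gave polynomial time approximation schemes (PTASs) for the consensus and bottleneck submatrix problems when $k=\Omega(n)$ and the optimal error rate $\eta$ is $\Omega(1)$. We determine how far these assumptions can be relaxed. For a fixed alphabet and fixed accuracy, the consensus problem has a randomized approximation scheme with running time $(mn)^{O(1)}\exp(O(\ln(em/l)\ln(en/k)/\eta))$. For the bottleneck problem, $\ln(em)$ replaces $\ln(em/l)$. Now let the three factors in the exponent be bounded by fixed powers of $\ln(mn)$, and assume that 3SAT needs randomized time $2^{N^{1-o(1)}}$. We prove that whenever the resulting power of $\ln(mn)$ exceeds 1, it cannot be lowered, even for constant-factor approximation. For decreasing error rates we also find the best ratio attainable in less time, up to a factor $(\ln mn)^{o(1)}$. The one case excluded is the consensus problem with both $m/l$ and $n/k$ bounded. The same results hold for the mean squared residue of Cheng and Church, for bounded entries and positive size exponents. The main tool is a deterministic reduction from 3SAT to a dense subhypergraph problem in which only $N^{1+o(1)}$ vertices are selected.

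**Key words.** biclustering, approximation algorithms, hardness of approximation, multiplicity codes

**AMS subject classifications.** 68W25, 68Q17, 90C27, 92B05

## 1. Introduction

A group of genes often behaves coherently under only some experimental conditions. In the expression matrix, such a group appears as a submatrix whose rows nearly agree. We ask how the cost of finding it depends on its share of the rows, its share of the columns, and its error rate.

The input is an $m\times n$ matrix $A=(a_{ij})$ and positive integers $l\le m$ and $k\le n$. A solution has a set $P$ of $l$ rows and a set $Q$ of $k$ columns. We study three problems. In the first two, the entries come from a fixed alphabet $\Sigma\supseteq\{0,1\}$.

1. *The consensus submatrix problem* [1]: choose $P$, $Q$, and $z\in\Sigma^Q$ to minimize the fraction of pairs $(i,j)\in P\times Q$ with $a_{ij}\ne z_j$.
2. *The bottleneck submatrix problem* [1]: choose $P$, $Q$, and $z\in\Sigma^Q$ to minimize the maximum, over $i\in P$, of the fraction of $j\in Q$ with $a_{ij}\neq z_j$.
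3. *The mean squared residue problem*, which uses the score of [2]: the entries are $O(\log mn)$-bit numbers in $[0,1]$, and $P,Q$ should minimize
$$\min_{u,v}\ \frac1{lk}\sum_{i\in P,\,j\in Q}(a_{ij}-u_i-v_j)^2.$$
The minimum is attained when $u_i\in[0,1]$ is the row mean and $v_j\in[-1,1]$ is the column mean minus the overall mean.

All three scores lie in $[0,1]$. The optimal score is denoted by $\eta_{opt}$.

Wang, Lin, and Liu [1] showed that deciding whether $\eta_{opt}=0$ is NP-hard for the first two problems. They gave PTASs for $k=\Omega(n)$ and $\eta_{opt}=\Omega(1)$. This leaves open what happens for smaller or cleaner biclusters.

### 1.1. Results and examples

Put $\lambda=\ln(mn)$, so that polynomial time means $\exp(O(\lambda))$. For a constant $c\ge1$, let $\mathcal I_c(\alpha,\beta,\gamma)$ be the class of instances with
$$\ln(m/l)\le c\lambda^{\alpha},\qquad \ln(n/k)\le c\lambda^{\beta},\qquad \eta_{opt}\ge \lambda^{-\gamma}/c .$$

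Our lower bounds assume the randomized form of the *Satisfiability Hypothesis* (SH) [3, 4]: there is no $\epsilon>0$ for which a bounded-error algorithm decides 3SAT formulas of size $N$ in time $\exp(O(N^{1-\epsilon}))$. SH is consistent with the recent algorithms that refute the Exponential Time Hypothesis; see [4].

**Theorem 1.** *Fix rational numbers $0\le\alpha,\beta\le1$, $\gamma\ge0$, and $\tau\ge1$. Define $\sigma$ by the following table, and assume the restriction shown.*

| Problem | $\sigma$ | Restriction |
|---|---|---|
| consensus | $\alpha+\beta+\gamma$ | $\alpha+\beta>0$ |
| bottleneck | $1+\beta+\gamma$ | none |
| mean squared residue | $\alpha+\beta+\gamma$ | $\alpha,\beta>0$ |

*Consider randomized algorithms that run in time $\exp(O(\lambda^\tau))$ on $\mathcal I_c(\alpha,\beta,\gamma)$.*

(a) *If $\sigma\le\tau$, then ratio $1+\delta$ is achievable for all fixed $c$ and $\delta>0$.*

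(b) *If $\sigma>\tau$ and SH holds, then for every constant $\rho\geq 1$ there is a $c$ for which ratio $\rho$ is not achievable.*

(c) *Suppose that $\sigma>\tau$ and $\gamma>0$, and put $\kappa=\min(\gamma,\sigma-\tau)$. Ratio $O(\lambda^{\kappa})$ is achievable. If SH holds and $c\ge4$, then ratio $\lambda^{\kappa-\epsilon}$ is not achievable for any $\epsilon>0$.*

The case $\tau=1$ is a dichotomy under SH: there is a randomized PTAS if $\sigma\le1$, and no constant ratio works for all $c$ if $\sigma>1$. Our reductions are deterministic, so the deterministic form of SH suffices against deterministic algorithms. The negative statements in the following examples assume SH.

*Example 1.* The size assumption of [1] is $\alpha=1$, $\beta=0$. Their error assumption is $\gamma=0$. For any $\gamma>0$, part (c) with $\tau=1$ gives $\kappa=\gamma$. An arbitrary submatrix already has ratio $O(\lambda^\gamma)$, and no polynomial time algorithm improves this exponent.

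*Example 2.* The consensus problem has a randomized PTAS for $\alpha=\beta=\gamma=1/3$, where both assumptions of [1] fail. The bottleneck problem has none once $\beta+\gamma>0$, even if $l=\Omega(m)$.

*Example 3.* With a constant error rate and no size restriction ($\alpha=\beta=1$, $\gamma=0$), all three problems have approximation schemes with running time $\exp(O(\lambda^2))$. The exponent 2 is optimal.

### 1.2. Relations to previous work

The running time of the consensus algorithm in [1] is exponential in $(n/k)\ln m/\eta_{opt}^2$. Our algorithms keep the sampling and rounding framework of [1] and sharpen its analysis. Related algorithms for dense subgraphs appear in [5, 6, 7]. The main contribution here is the lower bound.

Quasi-polynomial lower bounds usually come from the birthday repetition of Aaronson, Impagliazzo, and Moshkovitz [8]. For free games, Golowich [9] obtained the optimal dependence on the accuracy. A strategy in a game gives exactly one answer to each question. A submatrix, however, may contain many answers to some questions and none to others.

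Braverman, Ko, Rubinstein, and Weinstein [10] overcame this difficulty for cliques versus subgraphs of density $1-\epsilon$. Their method does not exclude large bicliques [11, section 3], so it does not apply to submatrices. Manurangsi's reduction [11] does exclude them. For a constant gap its size is $\exp(N^{3/4+o(1)})$, which gives the time bound $\exp(\lambda^{4/3-o(1)})$. This corresponds to Example 3, where we obtain the exponent 2. Neither [10] nor [11] treats the dependence on $l/m$, $k/n$, and a decreasing error rate.

Our reduction passes through a dense subhypergraph problem. Gaps for this problem follow from Khot's quasi-random PCP [12] and its deterministic version by Hair and Sahai [13]. Tight time bounds require in addition that the selected set have size $N^{1+o(1)}$. We achieve this with a tensor product of multiplicity codes [15].

Several ingredients are borrowed. Lemma 1 is a special case of the lossless expansion argument of Kalev and Ta-Shma [14], and we include its proof. The columns in section 2.2 act as a threshold graph in the sense of Lin [16]. The counting argument there is in the style of Kleitman and Winston [18]. List-recoverable codes are used for a different hardness result in [17].

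Section 2 proves the lower bounds. Section 3 gives the algorithm for the consensus and mean squared residue problems, and section 4 treats the bottleneck problem.

## 2. Hardness result

We use Dinur's PCP theorem [19], as formulated in [11, Theorem 6]. There are constants $D$ and $0<\epsilon_0\le1$ and a polynomial time reduction with the following properties. It maps a 3SAT formula to a 3CNF formula $\Phi$ whose size is larger by at most a polylogarithmic factor. The formula $\Phi$ has $N$ variables, each occurring in between 1 and $D$ clauses.

- If the input is satisfiable, then $\Phi$ is satisfiable. We call $\Phi$ a *yes formula*.
- Otherwise every assignment falsifies at least $\epsilon_0N$ clauses of $\Phi$. We call $\Phi$ a *no formula*.

Under SH, the two cases cannot be distinguished in time $\exp(O(N^{1-\epsilon}))$ for any $\epsilon>0$. Throughout this section $N$ is sufficiently large. We turn $\Phi$ into a hypergraph, then into a 0/1 matrix, and finally add noise.

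### 2.1. From formulas to hypergraphs

Let $\mathbb F$ be a field containing the prime field $\mathbb F_p$. Let $d,\mu$ be positive integers with $\mu d<p$. For a univariate polynomial $F$ over $\mathbb F$, write
$$J_yF=(F(y),F'(y),\dots,F^{(\mu-1)}(y)).$$

**Lemma 1** (after [14]). *Let $W$ be a set of polynomials over $\mathbb F$ of degree less than $d$, and let $\Gamma=\{(y,J_yF):y\in\mathbb F_p,\ F\in W\}$. If $|\Gamma|<2^\mu$, then $|\Gamma|\ge(p-\mu d)|W|$.*

*Proof.* There are $2^\mu$ multilinear monomials in $Y_0,\dots,Y_{\mu-1}$. Hence some nonzero multilinear polynomial $R_0$ vanishes at all the vectors $J_yF$ occurring in $\Gamma$. For multilinear $R$, put $R[F]=R(F,F',\dots,F^{(\mu-1)})$. This polynomial has degree less than $\mu d$. For $F\in W$, the polynomial $R_0[F]$ has $p$ roots, so it is zero.

While $R_i$ is not constant, write $R_i=R_{i+1}Y_j+T_i$, where $Y_j$ is the last variable occurring in $R_i$ and $R_{i+1},T_i$ involve only earlier variables. The sequence ends with a nonzero constant. For $F\in W$, let $i$ be the least index with $R_{i+1}[F]\ne0$. Call $(y,F)$ *good* if $R_{i+1}[F](y)\neq0$. Each $F$ belongs to at least $p-\mu d$ good pairs.

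We show that $(y,J_yF)$ determines a good pair $(y,F)$. First, $i$ is the least index with $R_{i+1}(J_yF)\ne0$. Next, differentiate the identity $R_{i+1}[F]F^{(j)}+T_i[F]=0$ a total of $t$ times. This expresses $R_{i+1}[F]F^{(j+t)}$ as a fixed polynomial in $F,\dots,F^{(j+t-1)}$. Since $R_{i+1}[F](y)\ne0$, all derivatives of $F$ at $y$ are determined by induction. As $\deg F<p$, Taylor's formula determines $F$. □

**Construction.** Set
$$h=\lceil\sqrt{\ln N}\rceil,\qquad d=\lceil N^{1/h}\rceil,\qquad \mu=\lceil2\log_2N\rceil,$$
and choose a prime $p$ with $64h\mu d\le p\le128h\mu d$. Then $p$ and $\mu^h$ are $N^{o(1)}$, and
$$64N\le p^h\le(256h\mu)^hN=N^{1+o(1)}.$$
Identify the variables of $\Phi$ with distinct points of $\{0,\dots,d-1\}^h\subseteq\mathbb F_p^h$. Let $M\le DN$ be the number of clauses, and put $\omega=1/(7D)$.

A *label* is an array over $\mathbb F_p$ indexed by $\mathbf t\in\{0,\dots,\mu-1\}^h$. The vertex set $U$ consists of all pairs (point of $\mathbb F_p^h$, label), together with two *literals* $(v,0),(v,1)$ for each variable $v$. There are three kinds of weighted edges.

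- *Line edges*, of weight $p/h$. Take a line in $\mathbb F_p^h$ parallel to axis $i$. Take any family $(F_{\mathbf t'})$ of univariate polynomials over $\mathbb F_p$ of degree less than $d$, indexed by $\mathbf t'\in\{0,\dots,\mu-1\}^{h-1}$. Give the point of the line with $i$th coordinate $y$ the label
$$\mathbf t\mapsto F_{\mathbf t_{-i}}^{(t_i)}(y),$$
where $\mathbf t_{-i}$ omits coordinate $i$. The edge contains these $p$ labeled points. For each variable $v$ on the line, it also contains $(v,0)$ if the label of $v$ is zero at $\mathbf t=\mathbf 0$, and $(v,1)$ otherwise.
- *Clause edges*, of weight $\omega$. For each clause and each satisfying assignment to its variables, the corresponding literals form an edge.
- One *empty edge*, of weight $N-\omega M$.

Put $K=p^h+N$ and $\theta=\omega\epsilon_0N/(2K)$. Thus $\theta=N^{-o(1)}$ and $\theta<1/100$.

The next lemma says that a set of about $K$ vertices loses line edges unless it is spread over almost all lines. Fix $S\subseteq U$ with $|S|\le(1+\theta)K$. Let $f(v)$ be the number of labels that $S$ contains at the point $v$. Let $w_i(v)$ be the number of line edges inside $S$ on the line through $v$ in direction $i$. With expectations over uniform $v\in\mathbb F_p^h$, define
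$$\bar f=\mathbf E f,\qquad \bar w=\frac1h\sum_{i=1}^h\mathbf Ew_i,\qquad \Delta=\bar f-\bar w .$$
The line edges inside $S$ have total weight $\bar wp^h$. Also $\bar f\le3/2$.

**Lemma 2.** *We have $\bar w\le\frac43\bar f$. If $\bar f\ge1/2$, then $\Pr[w_1(v)=0]\le10h\Delta$.*

*Proof.* Put $\epsilon=1/(64h)$. Identify the vector space $\mathbb F_p^{\mu^{h-1}}$ with an extension field $\mathbb F$. A family $(F_{\mathbf t'})$ becomes one polynomial $F$ over $\mathbb F$, and its label at $y$ becomes $J_yF$. Since $|S|<2^\mu$, Lemma 1 applies to the edges inside $S$ on any one line.

If a line has $w$ such edges, they therefore use at least $(1-\epsilon)pw$ labeled points. This gives $\bar w\le\bar f/(1-\epsilon)$ and proves the first claim.

At a point $v$, these edges use at most $\min(f(v),w)$ labels. So the average of $(w-f(v))_+$ along the line is at most $\epsilon w$. It is zero if $w\le1$, and hence it is always at most $2\epsilon(w-1)_+$. Put $X_i=\mathbf E(w_i-f)_+$ and $V=\mathbf E|f-1|$. Then
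$$X_i\le2\epsilon\,\mathbf E(w_i-1)_+\le2\epsilon(X_i+V),$$
so $X_i\le4\epsilon V$. Since $\mathbf E|f-w_i|=\bar f-\mathbf Ew_i+2X_i$, we obtain
$$\sum_{i=1}^h\mathbf E|f-w_i|\le h\Delta+V/8. \tag{1}$$

Take independent uniform points $v,v'$, and move from one to the other by changing one coordinate at a time. Every intermediate point is uniform, and $w_i$ does not change in step $i$. Thus
$$\mathbf E|f-\bar f|\le\mathbf E|f(v)-f(v')|\le2\sum_i\mathbf E|f-w_i|\le2h\Delta+V/4 .$$
The function $f$ is integer valued and $|\bar f-1|\le1/2$, so $|f-\bar f|\ge|f-1|/2$ at every point. It follows that $V\le8h\Delta$. Using (1) again,
$$\Pr[w_1=0]\le\mathbf E|w_1-1|\le h\Delta+V/8+V\le10h\Delta.\qquad\square$$

Replace each edge of weight $x$ by $7Dhx$ copies, which is an integer number. Call the resulting multiset $E$, and put $L=7DhK\le|E|$.

**Theorem 2.** *The hypergraph $(U,E)$ can be built in time $\exp(N^{o(1)})$. For a yes formula, some set of $K$ vertices contains at least $L$ edges. For a no formula, every set of at most $(1+\theta)K$ vertices contains at most $(1-\theta)L$ edges.*

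*Proof.* There are $p^{\mu^h}$ labels per point and $p^{d\mu^{h-1}}$ polynomial families per line. This gives the time bound. We argue with the original weights, in which $L$ edges correspond to weight $K$.

Suppose that $\Phi$ is satisfiable. Interpolate a satisfying assignment by a polynomial $G$ on $\mathbb F_p^h$ of degree less than $d$ in each variable. Select the $N$ literals of the assignment. At each point $v$, select the label $\mathbf t\mapsto\partial_1^{t_1}\cdots\partial_h^{t_h}G(v)$. These $K$ vertices contain an edge on each of the $hp^{h-1}$ lines, an edge for each clause, and the empty edge. Their total weight is $p^h+\omega M+(N-\omega M)=K$.

Now let $\Phi$ be a no formula, and let $|S|\le(1+\theta)K$. If $\bar f<1/2$, Lemma 2 bounds the weight inside $S$ by $\frac23p^h+2N\le(1-\theta)K$.

Assume therefore that $\bar f\ge1/2$. Let $N_0$ and $N_2$ count the variables with no literal and with both literals in $S$. Then
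$$|S|=\bar fp^h+N+N_2-N_0 .$$
A variable with no literal lies on a line in direction 1 with $w_1=0$. Each line contains at most $d$ variables, so Lemma 2 gives
$$N_0\le dp^{h-1}\cdot10h\Delta\le\Delta p^h .$$

Choose an assignment that agrees with $S$ on the variables having exactly one literal. Clauses that contain a variable with two literals contribute weight at most $7\omega DN_2=N_2$. Any other clause contributes at most $\omega$, and it contributes only if the assignment satisfies it. The weight inside $S$ is thus at most
$$(\bar f-\Delta)p^h+N_2+\omega(M-\epsilon_0N)+(N-\omega M)\le|S|-2\theta K\le(1-\theta)K.\qquad\square$$

### 2.2. From hypergraphs to matrices

Rows will be sequences of edges, and columns will be sparse sets of vertices. Two parameters $r$ and $s$ control the two sides separately. Put
$$\xi=\theta/8,\qquad\Lambda=\lceil\ln(3K|E|)\rceil .$$
Both $1/\xi$ and $\Lambda$ are $N^{o(1)}$. Let $r,s$ be integers with $1/\xi\le r\le N$ and $1\le s\le N$.

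Choose a power of two $q$ with $4K/\xi\le q<8K/\xi$, and put $s'=\lceil sq/K\rceil$. Embed $U$ in $\mathbb F_2^{u}$, where $u=\lceil\log_2|U|\rceil$. Define a matrix $C$ as follows.

- A *row* is a sequence of $r$ edges from $E$.
- A *column* is a sequence of $s'$ affine maps $\mathbb F_2^u\to\mathbb F_2^{\log_2q}$. It *hits* a vertex if one of its maps vanishes there. It *avoids* a set if it hits no vertex of that set.
- An entry is 1 if the column avoids all edges of the row, and 0 otherwise.

The matrix has $m_0=|E|^r$ rows and $n_0=q^{(u+1)s'}$ columns. Put
$$l_0=L^r,\qquad k_0=\lceil n_0(1-K/q)^{s'}\rceil .$$
Using $\ln(1-x)\ge-x(1+x)$ for $0\le x\le1/2$, we get
$$k_0/n_0\ge\exp(-s(1+K/q)^2)\ge e^{-(1+\xi)s}. \tag{2}$$

The values of a random affine map are pairwise independent. It therefore vanishes somewhere on a set $S$ with probability between $|S|/q-|S|^2/(2q^2)$ and $|S|/q$. Consequently, at least $k_0$ columns avoid any given set of $K$ vertices. Also, if $|S|\le2K$, then
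$$\#\{\text{columns avoiding }S\}\le n_0\exp(-s|S|/K+\xi s). \tag{3}$$

Let $\pi=\xi^2s/(4\Lambda K)$. For a nonempty set $B$ of columns, let $S(B)$ be the set of vertices hit by at most $\pi|B|$ columns of $B$.

**Lemma 3.** *If $|B|\ge e^{-\xi s}k_0$, then $|S(B)|\le(1+\theta)K$.*

*Proof.* Otherwise choose $S\subseteq S(B)$ with $(1+\theta)K<|S|\le2K$. Put $j=\xi s/\Lambda$, so that $j\le\xi K$. A column of $B$ hits on average at most $2\pi K=\xi j/2$ vertices of $S$. By Markov's inequality and (2), the number of columns hitting at most $j$ vertices of $S$ is at least
$$(1-\xi/2)|B|\ge n_0e^{-(1+3\xi)s}.$$

On the other hand, $S$ has at most $(2K+1)^j\le e^{\xi s}$ subsets of size at most $j$. Apply (3) to the complement in $S$ of each such subset. The same number of columns is then at most
$$e^{\xi s}\,n_0\exp(-(1+\theta-\xi)s+\xi s)=n_0e^{-(1+5\xi)s},$$
a contradiction. □

The *density* of a 0/1 matrix is its fraction of ones.

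**Theorem 3.** *There is a function $\Xi=N^{o(1)}$ with the following property. For all integers $\Xi\le r\le N$ and $1\le s\le N$, the matrix $C$ can be built in time $e^{(r+s)\Xi}$, and*
$$m_0\le e^{r\Xi},\qquad n_0\le e^{s\Xi},\qquad k_0\ge e^{-2s}n_0 .$$
*For a yes formula, $C$ has an $l_0\times k_0$ submatrix of ones. For a no formula, every $l_0\times k_0$ submatrix has density at most $\exp(-rs/(N\Xi))$.*

*Proof.* The time and size bounds follow from the construction and (2). For a yes formula, take the $K$ vertices given by Theorem 2. At least $l_0$ rows have all their edges inside this set, and at least $k_0$ columns avoid it.

For a no formula, put
$$g=\frac{\xi\pi r}{2\Lambda}=\frac{\xi^3rs}{8\Lambda^2K}.$$
Note that $2g\le\xi\min(r,s)$. Fix a set $Q$ of $k_0$ columns. Call a row *heavy* if it has at least $e^{-2g}k_0$ ones in $Q$. We count the heavy rows.

For a heavy row $(e_1,\dots,e_r)$, let $B_i$ be the set of columns in $Q$ that avoid $e_1,\dots,e_i$. Each of $B_0,\dots,B_r$ has size at least $e^{-\xi s}k_0$. By Lemma 3 and Theorem 2, each $S(B_i)$ contains at most $(1-\theta)L$ edges.

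Call step $i$ *exceptional* if $e_i\not\subseteq S(B_{i-1})$. At such a step, $|B_i|\le(1-\pi)|B_{i-1}|$. Hence there are at most $2g/\pi=\xi r/\Lambda$ exceptional steps. Their positions and edges can be specified in at most
$$(r|E|+1)^{\xi r/\Lambda}\le e^{\xi r}$$
ways. At any other step, the preceding edges determine $B_{i-1}$ and leave at most $(1-\theta)L$ choices for $e_i$. Since $\xi r\ge1$, the number of heavy rows is at most
$$e^{\xi r}(1-\theta)^rL^r\le e^{-7\xi r}l_0\le\tfrac12e^{-g}l_0 .$$

Any $l_0$ rows therefore have density on $Q$ at most
$$e^{-2g}+\tfrac12e^{-g}(1-e^{-2g})\le e^{-g}.$$
Finally, choose $\Xi=N^{o(1)}$ large enough for the time and size bounds and at least $8\Lambda^2K/(\xi^3N)$. □

### 2.3. Adding noise

An instance of $\mathcal I_c(\alpha,\beta,\gamma)$ must have a positive error rate. We obtain one by replacing each entry of $C$ with a pseudorandom block.

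**Lemma 4.** *Let $C$ be an $m_0\times n_0$ binary matrix whose densest $l_0\times k_0$ submatrix has density $\varrho$. Let $\eta\le1/2$ be a power of $1/2$, and let $w\ge(12m_0n_0/\eta)^2$ be a power of two. In time polynomial in $w$, one can build a binary $m_0w\times n_0w$ matrix $A$ such that, with $l=l_0w$ and $k=k_0w$, all three problems satisfy*
$$\eta_{opt}\ge\zeta/4,\qquad\text{where }\ \zeta=\eta\varrho+(1-\varrho)/2\ge\eta .$$
*If $\varrho=1$, then all three satisfy $\eta_{opt}\le\eta$.*

*Proof.* For a binary submatrix we may take $z$ to be binary. Its mean squared residue is at most its consensus score, as the choice $u=0$, $v=z$ shows. Its consensus score is at most its bottleneck score. So it suffices to bound the residue from below and the bottleneck score from above.

For $\vartheta\in\{\eta,1/2\}$, choose an additive subgroup of index $1/\vartheta$ in $\mathbb F_w$. Let $T_\vartheta$ be a coset of it that does not contain 0. Define a block with rows and columns indexed by $\mathbb F_w$, with a 1 in position $(x,y)$ exactly when $xy\in T_\vartheta$. Replace each 1 of $C$ by the block for $\eta$, and each 0 by the block for $1/2$. This defines $A$.

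Every row of the block for $\eta$ has at most $\eta w$ ones. If $\varrho=1$, the blocks above a submatrix of ones, with $z=0$, have bottleneck score at most $\eta$.

For the lower bound, let $\bar A$ have the constant value $\vartheta$ on each block. Expand the indicator of $T_\vartheta$ in additive characters. A block of $A-\bar A$ is then $\vartheta$ times a sum of $1/\vartheta-1$ matrices $\pm(\chi(xy))_{x,y}$ with $\chi$ nontrivial. These are Hadamard matrices, so the block has spectral norm at most $\sqrt w$. For all vectors $f,f'$ with entries in $[-1,1]$, we get
$$|f^{T}(A-\bar A)f'|\le m_0n_0w^{3/2}\le\eta lk/12. \tag{4}$$

Fix an $l\times k$ submatrix. The mean of $\bar A$ on it is bilinear in the fractions selected from the row blocks and from the column blocks. These fractions lie in $[0,1]$ and sum to $l_0$ and $k_0$, respectively. The minimum is attained when all fractions are 0 or 1, so the mean is at least $\zeta$.

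Let $F_{ij}=u_i+v_j$ be the best additive fit on the submatrix. Since $A$ is binary,
$$(a_{ij}-F_{ij})^2=(\bar a_{ij}-F_{ij})^2+\bar a_{ij}(1-\bar a_{ij})+(a_{ij}-\bar a_{ij})\big((1-2u_i)-2v_j\big).$$
The first term is nonnegative. The second has mean at least $\zeta/2$. By (4), the third has mean at least $-\eta/4$. The residue is therefore at least $\zeta/4$. □

*Proof of the lower bounds in Theorem 1.* We first treat the consensus and residue problems, and the bottleneck problem with $\alpha=1$. In these cases $\sigma=\alpha+\beta+\gamma$. We may assume that $\alpha>0$. Otherwise $\beta>0$, and we exchange the roles of $\alpha$ and $\beta$ below and transpose $C$ before applying Lemma 4.

Choose a small rational $\epsilon'>0$ with $\epsilon'<\alpha$ and $4\epsilon'<\sigma-\tau$. Put
$$\lambda_0=N^{1/(\tau+\epsilon')},\quad r=\lceil\lambda_0^{\alpha-\epsilon'}\rceil,\quad s=\lceil\lambda_0^{\beta-\epsilon'}\rceil,\quad w=2^{\lceil\lambda_0\rceil}.$$
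If $\gamma>0$, let $\eta$ be a power of $1/2$ in $[\lambda_0^{-\gamma},2\lambda_0^{-\gamma})$. If $\gamma=0$, let $\eta<1/(16\rho)$ be a fixed power of $1/2$.

Apply Theorem 3 and then Lemma 4. The lemma applies because $\ln(m_0n_0/\eta)=o(\lambda_0)$. The resulting instance is built in time $\exp(O(\lambda_0))$ and satisfies
$$\lambda_0\le\lambda\le2\lambda_0,\qquad\ln(m/l)\le r\Xi\le\lambda^\alpha,\qquad\ln(n/k)\le2s\le4\lambda^\beta,\qquad\eta_{opt}\ge\eta/4 .$$
It belongs to $\mathcal I_c(\alpha,\beta,\gamma)$, with $c=4$ if $\gamma>0$ and $c=4/\eta$ if $\gamma=0$.

For a yes formula, $\eta_{opt}\le\eta$. For a no formula, $\varrho\le e^{-g'}$, where
$$g'=rs/(N\Xi)\ge\lambda_0^{\sigma-\gamma-\tau-4\epsilon'}.$$
In that case $\eta_{opt}\ge(1-e^{-g'})/8\ge\min(1,g')/16$.

If $\gamma=0$, then $g'\ge1$, and the two cases differ by a factor greater than $\rho$. If $\gamma>0$, they differ by a factor of at least $\lambda_0^{\kappa-4\epsilon'}/32$. For small enough $\epsilon'$, this exceeds both $\lambda^{\kappa-\epsilon}$ and every constant. An algorithm violating (b) or (c) would thus distinguish yes formulas from no formulas in time
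$$\exp(O(\lambda^\tau))=\exp(O(N^{\tau/(\tau+\epsilon')})),$$
contrary to SH.

For the bottleneck problem with $\alpha<1$, start from the instance for $\alpha=1$. Append $m$ rows of zeros and increase $l$ by $m$. Every solution still contains at least the original number $l$ of old rows, so the lower bounds on $\eta_{opt}$ remain valid. The solution for a yes formula has $z=0$ and extends to the new rows. At least half of all rows are now selected, so the size condition holds for every $\alpha$. □

## 3. The consensus submatrix problem

As in [1], we sample columns of an optimal solution and use them to rank the rows. The score is an average, so we do not need an accurate estimate for every row. This is why $\ln(m/l)$ can replace $\ln m$.

We treat a labeled problem that covers both the consensus score and the residue. Each selected row $i$ receives a label $u$ from a finite set $G$. Each selected column $j$ receives a label $v$ from a finite set $G'$. The *cost* is the mean, over the submatrix, of a given loss $\phi(i,u;j,v)\in[0,1]$. Let $\phi_{opt}$ be the least cost.

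> **Algorithm 1**
>
> **Input:** a labeled instance and numbers $\delta,\eta\in(0,1]$.
>
> Put $t=\lceil\ln(em|G|/l)/(\delta^2\eta)\rceil$.
>
> **Step 1.** Repeat the following trial $\lceil(4/\delta)(n|G'|/k)^t\rceil$ times.
>
> (a) Sample $t$ labeled columns independently and uniformly.
>
> (b) Give each row the label with the least mean loss on the sample. Let $P$ be the $l$ best rows.
>
> (c) Give each column the label with the least mean loss on the labeled rows of $P$. Let $Q$ be the $k$ best columns.
>
> **Step 2.** Output the best solution found.

We use two standard inequalities. If $X\in[0,1]$ is a random variable and $0<\delta\le1$, then
$$\mathbf Ee^{-\delta X}\le\exp\Big(-\frac{\delta\,\mathbf EX}{1+\delta}\Big),\qquad \mathbf Ee^{\delta X}\le\exp\big(\delta(1+\delta)\mathbf EX\big). \tag{5}$$
They follow from convexity, $1-e^{-\delta}\ge\delta/(1+\delta)$, and $e^\delta-1\le\delta(1+\delta)$.

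Fix an optimal solution. Call a trial *correct* if every sampled labeled column belongs to it. This has probability $(k/(n|G'|))^t$. In a correct trial, the samples are independent and uniform among the optimal labeled columns.

**Lemma 5.** *The expected cost of a correct trial is at most $(1+\delta)(\phi_{opt}+\delta\eta)$.*

*Proof.* For a labeled row $x$, let $\bar\phi(x)$ be its mean loss on the optimal labeled columns. Let $\hat\phi(x)$ be its mean loss on the sample. By (5),
$$Y(x)=\exp\Big(t\delta\Big(\frac{\bar\phi(x)}{1+\delta}-\hat\phi(x)\Big)\Big)$$
has expectation at most 1.

Write $\bar\phi(P)$ and $\hat\phi(P)$ for the averages over the chosen labeled rows. Jensen's inequality gives
$$t\delta\Big(\frac{\bar\phi(P)}{1+\delta}-\hat\phi(P)\Big)\le\ln\Big(\frac1l\sum_xY(x)\Big),$$
where the sum is over all $m|G|$ labeled rows. The right side has expectation at most $\ln(m|G|/l)\le t\delta^2\eta$.

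By Step 1(b), $\hat\phi(P)$ is at most the sample loss of the optimal labeled rows, whose expectation is $\phi_{opt}$. Hence $\mathbf E\bar\phi(P)\le(1+\delta)(\phi_{opt}+\delta\eta)$. Step 1(c) gives cost at most $\bar\phi(P)$. □

**Theorem 4.** *Given $\delta,\eta\in(0,1]$, one can find, with probability at least $2/3$, a consensus solution of score at most $(1+\delta)\eta_{opt}+\delta\eta$ in time*
$$(mn)^{O(1)}\exp\Big(O\Big(\frac{\ln(em/l)\,\ln(en/k)}{\delta^2\eta}\Big)\Big).$$
*The same holds for the mean squared residue after $\ln(1/(\delta\eta))$ is added to each of the two logarithms.*

*Proof.* By Lemma 5 and Markov's inequality, a correct trial has cost at most $(1+\delta)^2(\phi_{opt}+\delta\eta)$ with probability at least $\delta/2$. Algorithm 1 therefore attains this bound with probability at least $1-e^{-2}$.

For the consensus problem, take $|G|=1$ and $G'=\Sigma$, and let $\phi$ indicate a mismatch.

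For the residue, put $M=\lceil(\delta\eta)^{-1/2}\rceil$. Let $G$ and $G'$ be the multiples of $1/M$ in $[0,1]$ and $[-1,1]$, and let $\phi=(a_{ij}-u-v)^2/4$. The residue of any solution is at most four times its cost. Rounding the optimal $u_i,v_j$ to the grids changes the fit by an additive matrix with entries of absolute value at most $1/M$. The least-squares residual is orthogonal to every additive matrix, so $4\phi_{opt}\le\eta_{opt}+\delta\eta$.

In both cases the score is at most $(1+O(\delta))\eta_{opt}+O(\delta\eta)$. Dividing $\delta$ by a constant completes the proof. □

## 4. The bottleneck submatrix problem

A single bad row spoils the bottleneck score, so we now estimate every row accurately. The columns are then chosen by the linear program of [1].

**Linear programming formulation.** For a given row set $P$, minimize $b$ over variables $y_{j,v}\ge0$, for columns $j$ and letters $v\in\Sigma$, subject to
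$$\sum_{j,v}y_{j,v}=k,\qquad\sum_vy_{j,v}\le1\ \ \text{for all }j,\qquad\sum_j\sum_{v\ne a_{ij}}y_{j,v}\le b\ \ \text{for all }i\in P. \tag{6}$$

> **Algorithm 2**
>
> **Input:** $A,l,k$ and numbers $\delta,\eta\in(0,1]$.
>
> Put $t=\lceil\ln(4m)/(\delta^2\eta)\rceil$. If $k\le t$, try every pair $(Q,z)$ with its $l$ closest rows and output the best.
>
> **Step 1.** Otherwise repeat the following trial $\lceil16(n|\Sigma|/k)^t\rceil$ times.
>
> (a) Sample $t$ pairs (column, letter) independently and uniformly. Let $P$ be the $l$ rows with the fewest mismatches on the sample.
>
> (b) Solve (6). Independently for each $j$, select column $j$ with letter $v$ with probability $y_{j,v}$, and omit it with the remaining probability.
>
> (c) If at least $k$ columns were selected, keep any $k$ of them.
>
> **Step 2.** Output the best solution found, or an arbitrary one if none was found.

**Theorem 5.** *Given $\delta,\eta\in(0,1]$, one can find, with probability at least $2/3$, a bottleneck solution of score at most $(1+\delta)\eta_{opt}+\delta\eta$ in time*
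$$(mn)^{O(1)}\exp\Big(O\Big(\frac{\ln(em)\,\ln(en/k)}{\delta^2\eta}\Big)\Big).$$

*Proof.* If $k\le t$, there are at most $(en|\Sigma|/k)^t$ pairs $(Q,z)$, and the output is optimal.

Assume that $k>t$ and consider a correct trial. Define $\bar\phi$ and $\hat\phi$ as in Lemma 5, using an optimal bottleneck solution. By (5) and a union bound, with probability at least $1/2$ every row $i$ satisfies
$$\frac{\bar\phi(i)}{1+\delta}-\delta\eta\le\hat\phi(i)\le(1+\delta)\bar\phi(i)+\delta\eta .$$
In this event, the $l$ optimal rows have $\hat\phi\le(1+\delta)\eta_{opt}+\delta\eta$, and so do all rows of $P$. The optimal columns and letters then show that (6) has value at most $\eta'k$, where
$$\eta'=(1+\delta)\big((1+\delta)\eta_{opt}+2\delta\eta\big).$$

By (5) and $k>t$, with probability at least $3/4$ the rounding gives every row of $P$ at most $(1+\delta)\eta'k+\delta\eta k$ mismatches. If a sum of independent Bernoulli variables has an integer mean, then that mean is a median [20]. Thus at least $k$ columns are selected with probability at least $1/2$. Discarding columns creates no mismatches.

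A correct trial therefore has score at most $(1+\delta)\eta'+\delta\eta$ with probability at least $1/8$. Some trial achieves this with probability at least $1-e^{-2}$. Dividing $\delta$ by a constant gives the claim. □

*Proof of the upper bounds in Theorem 1.* Fix $\delta$, and suppose that $\eta\ge\lambda^{-O(1)}$. On $\mathcal I_c(\alpha,\beta,\gamma)$, Theorems 4 and 5 give running time $\exp(O(\lambda+\lambda^{\sigma-\gamma}/\eta))$. For the residue, the extra terms are $O(\ln\lambda)$ and are absorbed because $\alpha,\beta>0$.

For (a), take $\eta=\lambda^{-\gamma}/c\le\eta_{opt}$ and use $\delta/2$ in place of $\delta$.

For (c), suppose first that $\sigma-\tau\ge\gamma$. Then any solution has ratio at most $c\lambda^\gamma=c\lambda^\kappa$. Otherwise take $\delta=1$ and $\eta=\lambda^{\sigma-\gamma-\tau}$. The running time is $\exp(O(\lambda^\tau))$, and the ratio is at most $2+\eta/\eta_{opt}\le2+c\lambda^{\kappa}$. □

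## 5. Conclusion

Under SH and the restrictions of Theorem 1, the cost of approximating the consensus score or the mean squared residue is governed by the product $\ln(em/l)\ln(en/k)/\eta_{opt}$. For the bottleneck score the first factor is $\ln(em)$, and neither assumption of [1] can be relaxed by a positive exponent $\beta$ or $\gamma$.

Three questions remain. First, the lower bounds identify powers of $\ln(mn)$ and do not resolve factors of $(\ln mn)^{o(1)}$ in the exponent. Second, for the consensus problem they do not cover $\alpha=\beta=0$, although they cover every positive value of $\alpha+\beta$. Third, we have kept the accuracy $\delta$ fixed, and we have not shown that the factor $\delta^{-2}$ is necessary together with the other three factors.
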